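# The Price of Noisy ESG Scores in Large Portfolios: An Exact Frontier and the Number of Ratings Needed to Reach It

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine the best out-of-sample Sharpe ratio that a large portfolio can guarantee under an ESG mandate when the scores are observed with error. Returns and ratings are Gaussian and mutually independent, the ratio of assets to observations tends to $c$, the mandate binds, and rating noise is diversifiable. Over all portfolio rules that meet the true mandate, the best limiting worst-case Sharpe ratio is
$$\sqrt{(1-\rho)_+}\;\frac{\theta_{\max}^2}{\sqrt{\theta_{\max}^2+c+\xi^2\kappa}}.$$
Here $\theta_{\max}$ is the constrained oracle Sharpe ratio, $\xi$ is the shadow price of the mandate, $\kappa$ measures rating noise, and $\rho$ is the ratio of assets to covariance observations. The plug-in portfolio, whose Sharpe ratio can rise with rating noise, obtains that gain by missing the mandate. For $\rho<1$ we construct a portfolio that attains the bound without knowing any parameter. It also meets the mandate with probability at least $1-\alpha$ in every finite sample, whatever the covariance matrices. Two identically distributed ratings suffice for this, and one rating does not. If the raters may have different error covariances, three ratings suffice. Two do not when $\alpha<1/3$ and the return covariance is known.

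## 1 Introduction

A mean-variance investor with an environmental, social and governance (ESG) mandate solves
$$\max_w\; w^\top\mu-\frac\gamma2\,w^\top\Sigma w\qquad\text{s.t.}\quad w^\top s\ge0,\tag{1.1}$$
where $\mu$ and $\Sigma$ are the mean and covariance of $p$ excess returns, and $s$ collects the assets' ESG scores in excess of a target. When the constraint binds, the solution is proportional to $\Sigma^{-1}(\mu+\xi s)$ and has Sharpe ratio $\theta_{\max}$, where
$$\xi=-\frac{\mu^\top\Sigma^{-1}s}{s^\top\Sigma^{-1}s},\qquad \theta_{\max}^2=\mu^\top\Sigma^{-1}\mu-\frac{(\mu^\top\Sigma^{-1}s)^2}{s^\top\Sigma^{-1}s}.\tag{1.2}$$
Varying the target traces out the ESG-efficient frontier of Pedersen, Fitzgibbons and Pomorski (2021).

None of $\mu,\Sigma,s$ is observed, and ratings of the same firm differ widely (Berg, Kölbel and Rigobon, 2022). Wu, Lu and Yang (2026), henceforth WLY, study the sample version of this problem with a regularization matrix $Q$ added to the sample covariance. They derive the limit of its out-of-sample (OOS) Sharpe ratio (SR). When $Q$ is a large multiple of $\Sigma$, they find that error in the scores raises this limit, and conclude that sample scores are a safe proxy.

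That limit concerns one family of rules, and it does not record whether the true mandate is met. Two questions remain. What is the best SR that any rule can deliver while meeting the mandate? And can an investor who does not know the noise level reach it with a guarantee of compliance?

This paper answers both in the Gaussian model of WLY, allowing any number of ratings. The asymptotic results assume that $p$ is proportional to the sample size $T$, that the mandate binds, and that rating noise is diversifiable.

1. We find the exact minimax frontier of SR against ESG tilt over all rules, with $\Sigma$ and the error covariance $\Omega$ unknown. At the mandate, rating noise adds $\xi^2\kappa$ to the dimension ratio $c$. If $\Sigma$ is known, the frontier is exact for each fixed $\Omega$ and depends on it through one trace.
2. We show that the plug-in portfolio leaves an explicit fraction of the ESG shortfall uncorrected. This accounts for its apparent gain from noise.
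3. We give a closed-form portfolio that satisfies the mandate with prescribed probability in finite samples, for any regularizer computed from returns. With an invertible sample covariance ($\rho<1$), it attains the minimax SR.
4. We determine how many ratings such a portfolio needs: two if they are identically distributed, and three otherwise. The necessity of three is proved for known $\Sigma$ and level $\alpha<1/3$.

This paper is related to work on uncertain sustainability data. Berg, Kölbel, Pavlova and Rigobon (2022) use some ratings as instruments for others in return regressions, and our bias correction rests on the same idea. Lo and Zhang (2025) attribute performance to constraints. Qureshi and Gao (2026) treat noisy emissions by robust optimization, and Féron and Haalebos (2026) study decarbonization under partial information. Gupta, Huang and Rusmevichientong (2021) and Huang, Parolya and van Essen (2024) correct for noisy coefficients in large optimization problems. To our knowledge, none of these gives a sharp bound over all rules under a noisy mandate.

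It is also related to high-dimensional portfolio theory. El Karoui (2010), Kan, Wang and Zheng (2024) and Meng, Cao and Wang (2025) analyze sample and regularized portfolios, and El Karoui already corrects the bias of an estimated linear constraint. Without a mandate, Pav (2014) obtains the bound $\theta^2/\sqrt{\theta^2+(p-1)/T}$, with $\theta$ the oracle SR, for rules satisfying equivariance-type conditions. Da, Nagel and Xiu (2023) obtain Bayesian limits in factor models, and Dicker (2013) treats equivariant regression with arbitrary covariance. Our converse places no restriction on the rule. It uses the Hunt–Stein reduction by the triangular group, as in Giri, Kiefer and Stein (1963).

Section 2 states the problem, Section 3 gives the results, Section 4 illustrates them, and Section 5 concludes. Proofs are in the appendices. We write $\|\cdot\|$ for the Euclidean and spectral norms, $\|\cdot\|_F$ for the Frobenius norm, and $\mathcal W_p(n,\Sigma)$ for the Wishart law.

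## 2 ESG-Constrained Problem with Noisy Scores

The investor observes a mean estimate $\hat\mu$, a covariance estimate $\hat\Sigma$, and $m$ rating vectors $a_j=s+e_j$, centered at the target. Their average is $\bar a$. A *rule* is any measurable, possibly randomized, function $w$ of these data. A *market* is a value of the parameters.

We evaluate a rule by its OOS SR and its risk-adjusted ESG tilt,
$$X(w)=(\mathrm{SR}(w),\mathrm{ET}(w))^\top=\frac{(w^\top\mu,\;w^\top s)^\top}{\sqrt{w^\top\Sigma w}},\qquad X(0)=0.$$
A rule is **$\alpha$-certified** if $P(w^\top s<0)\le\alpha$ in every market and at every sample size. No restriction on the parameters is allowed in this definition.

Let $G$ be a positive semidefinite matrix computed without the ratings. An example is $G=(\hat\Sigma+\eta Q)^{-1}$, where $\eta$ and $Q$ may depend on returns. Up to scale, the portfolio of WLY is
$$\hat w=G(\hat\mu+\hat\zeta\bar a),\qquad \hat\zeta=-\frac{\bar a^\top G\hat\mu}{\bar a^\top G\bar a}.\tag{2.1}$$
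An investor who knew $s$ would instead hold
$$w^\circ=G(\hat\mu+\zeta^\circ s),\qquad \zeta^\circ=-\frac{s^\top G\hat\mu}{s^\top Gs}.$$

Our proposal replaces both parts of $\hat\zeta$ by lower confidence bounds. For $m\ge2$, put $d=(a_1-a_2)/\sqrt{2m}$, $k=3/\alpha$, and
$$L_0=\hat\mu^\top G\bar a-k\,|\hat\mu^\top Gd|,\qquad L_1=\bar a^\top G\bar a-d^\top Gd-k\,|\bar a^\top Gd|.\tag{2.2}$$
The certified portfolio is
$$w_\alpha=\begin{cases}G\hat\mu,&L_0\ge0,\\ G\big(\hat\mu-(L_0/L_1)\,\bar a\big),&L_0<0<L_1,\\ 0,&\text{otherwise.}\end{cases}\tag{2.3}$$

**Remark 1.** If $L_0\le\hat\mu^\top Gs$ and $L_1\le\bar a^\top Gs$, then $w_\alpha^\top s\ge0$ in all three cases. The difficulty lies in the second bound, since $\bar a$ is both the direction of the trade and the evidence about it.

## 3 Asymptotic Analysis

**Assumption 1.** As $T\to\infty$, $p/T\to c\in(0,\infty)$ and $p/n\to\rho\in[0,\infty)$, where $n\ge T-1$.

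**Assumption 2.** The variables $\hat\mu\sim\mathcal N(\mu,\Sigma/T)$, $n\hat\Sigma\sim\mathcal W_p(n,\Sigma)$ and $e_1,\dots,e_m\sim\mathcal N(0,\Omega)$ are independent, with $\Sigma\succ0$ and $\Omega\succeq0$. The number $m\ge1$ may depend on $T$.

For $T$ i.i.d. Gaussian returns, $(\hat\mu,\hat\Sigma)$ is sufficient, $n=T-1$ and $\rho=c$. If the investor also has an independent risk model $Q$ with $n_0Q\sim\mathcal W_p(n_0,\Sigma)$, then $n=T-1+n_0$. The pooled $\hat\Sigma$ is then proportional to the sample covariance plus $\eta Q$, with $\eta=n_0/(T-1)$. Known $\Sigma$ is the case $n=\infty$, $\hat\Sigma=\Sigma$, $\rho=0$.

Define
$$\Theta_T=[\mu,s]^\top\Sigma^{-1}[\mu,s],\qquad \Omega_0=\Sigma^{-1/2}\Omega\Sigma^{-1/2}/m.$$

**Assumption 3.** The markets have *type* $(\Theta,\kappa)$. That is, $\Theta_T\to\Theta\succ0$ with $\Theta_{12}<0$, $\operatorname{tr}\Omega_0\to\kappa\in[0,\infty)$, and $\|\Omega_0\|\to0$.

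The sign of $\Theta_{12}$ says that the mandate binds. The last condition says that rating noise is diversifiable. It holds in the setting $m=T$ of WLY whenever $\|\Sigma^{-1/2}\Omega\Sigma^{-1/2}\|$ is bounded. From now on $\xi>0$ and $\theta_{\max}$ denote the limits of (1.2).

**Assumption 4.** We have $\|\Sigma^{1/2}G\Sigma^{1/2}\|=O_P(1)$. The quantities $s^\top Gs$, $-s^\top G\hat\mu$ and $w^{\circ\top}\Sigma w^\circ$ are positive with probability tending to one, and their reciprocals are $O_P(1)$.

Assumption 4 is needed only for statements about a general $G$. It holds for $G=\hat\Sigma^{-1}$ when $\rho<1$.

### 3.1 The plug-in portfolio

**Proposition 1.** *Under Assumptions 1–4, with $\kappa_G=\operatorname{tr}(G\Omega)/m$,*
$$\hat w^\top s=\frac{\kappa_G}{s^\top Gs+\kappa_G}\;(G\hat\mu)^\top s+o_P(1).$$
*If $\rho<1$ and $G=\hat\Sigma^{-1}$, the fraction tends to $\kappa/(\Theta_{22}+\kappa)$. For $\kappa>0$ the mandate is then violated with probability tending to one.*

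The quantity $(G\hat\mu)^\top s<0$ is the shortfall of the unconstrained portfolio. Noise therefore relaxes the constraint. The SR gain in Proposition 2 of WLY is the return on that relaxation.

### 3.2 The attainable frontier

Put $N=\operatorname{diag}(c,\kappa)$ and $M=\Theta^{-1}(\Theta+N)\Theta^{-1}$.

**Theorem 1.** *Suppose Assumptions 1 and 2 hold, and fix a type $(\Theta,\kappa)$. Take $x\in[0,\infty)^2$ with $x^\top Mx=1$. The vectors $v=\Theta^{-1}x$ and $\lambda=Mx$ have positive entries, and $\lambda^\top x=1$.*

*(a) If $\rho<1$, the rule $w=\hat\Sigma^{-1}(v_1\hat\mu+v_2\bar a)$ satisfies $X(w)\to\sqrt{1-\rho}\,x$ in probability along every market sequence of this type.*

*(b) For every sequence of rules, there is a market sequence of this type along which*
$$\lambda^\top X(w)\le\sqrt{(1-\rho)_+}+o_P(1).$$

*(c) If $\Sigma$ is known, (b) holds for any prescribed sequence $(\Sigma,\Omega)$ with $\operatorname{tr}\Omega_0\to\kappa$ and $\|\Omega_0\|\to0$, even for rules that know $\Omega$.*

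Hence the frontier of nonnegative (SR, tilt) pairs that can be guaranteed is the elliptic arc $x^\top Mx=(1-\rho)_+$. Its endpoint with zero tilt has $v\propto(1,\xi)^\top$. Since $\Theta(1,\xi)^\top=(\theta_{\max}^2,0)^\top$, the SR at that endpoint is
$$\theta_F=\sqrt{(1-\rho)_+}\;\frac{\theta_{\max}^2}{\sqrt{\theta_{\max}^2+c+\xi^2\kappa}}.\tag{3.1}$$
Applying (b) there gives the price of the mandate.

**Corollary 1.** *Under Assumptions 1 and 2, for every type and every sequence of rules, there is a market sequence of that type along which*
$$P\big(w^\top s\ge0,\ \mathrm{SR}(w)>\theta_F+\delta\big)\to0\quad\text{for every }\delta>0.$$
*If $\mathrm{ET}(w)\to0$ in probability along that sequence, as an equality mandate requires, then $\mathrm{SR}(w)\le\theta_F+o_P(1)$.*

Formula (3.1) separates three costs. Error in the mean contributes $c$, error in the scores contributes $\xi^2\kappa$, and error in the covariance contributes the factor $\sqrt{1-\rho}$.

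**Remark 2.** Theorem 1 settles the choice of regularizer in the minimax sense. If $\Sigma$ is known, no use of $\Omega$ improves on $G=\Sigma^{-1}$, and the covariance structure of the scores matters only through $\operatorname{tr}(\Sigma^{-1}\Omega)/m$. With a Wishart risk model and $\rho<1$, the weight $\eta=n_0/(T-1)$ is optimal. Part (b) is a worst case over unrestricted $\Sigma$, so regularizers can do better under additional structure, such as a factor model.

### 3.3 A certified portfolio on the frontier

The rule in Theorem 1(a) uses the type and carries no finite-sample guarantee. The next result removes both limitations at the mandate.

**Theorem 2.** *Let $m\ge2$ and $\alpha\in(0,1)$.*

*(a) If the errors are i.i.d. $\mathcal N(0,\Omega)$ and independent of $(\hat\mu,G)$, then $P(w_\alpha^\top s<0)\le\alpha$ for all $p$, $s$ and $\Omega$, and any law of $(\hat\mu,G)$.*

*(b) Under Assumptions 1–4,*
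$$\mathrm{SR}(w_\alpha)=\frac{w^{\circ\top}\mu}{\sqrt{w^{\circ\top}\Sigma w^\circ+(\zeta^\circ)^2\operatorname{tr}(G\Sigma G\Omega)/m}}+o_P(1).$$

*(c) Under Assumptions 1–3, if $\rho<1$ and $G=\hat\Sigma^{-1}$, then $\mathrm{SR}(w_\alpha)\to\theta_F$ in probability.*

Once the mandate is enforced, rating noise adds variance and no return, for every regularizer covered by Assumption 4. By (c) and Corollary 1, the certificate has no asymptotic cost. We have not optimized the constant $k$, which is conservative when $m$ is large.

### 3.4 The number of ratings

Scores are revised slowly, so independent ratings are more plausibly supplied by a few agencies. Those agencies need not be equally accurate.

**Assumption 5.** The returns are as in Assumption 2, $\Theta_T$ is as in Assumption 3, and $m$ is fixed. The errors $e_j\sim\mathcal N(0,\Omega_j)$ are independent of each other and of the returns. Moreover $\operatorname{tr}(\Sigma^{-1}\Omega_j)\to\kappa_j\in(0,\infty)$ and $\|\Sigma^{-1/2}\Omega_j\Sigma^{-1/2}\|\to0$.

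The type is now $(\Theta,\kappa_1,\dots,\kappa_m)$, and we set $\kappa=(\sum_j\kappa_j^{-1})^{-1}$. Certification must hold for all $\Omega_1,\dots,\Omega_m$.

For $m\ge3$, read indices modulo $m$ and put $k=(m+1)/\alpha$. Let $\omega_j$ be weights that sum to one and are proportional to $|a_j^\top G(a_j-a_{j+1})|^{-1}$, with equal weights if a denominator vanishes. Define $w_\alpha'$ by (2.3), with $\sum_j\omega_ja_j$ in place of $\bar a$ and
$$\begin{aligned}L_0&=\hat\mu^\top Ga_1-k\,|\hat\mu^\top G(a_1-a_2)|,\\ L_1&=\sum_j\omega_j\big\{a_j^\top Ga_{j+1}-k\,|a_j^\top G(a_{j+1}-a_{j+2})|\big\}.\end{aligned}$$

**Theorem 3.** *Under Assumptions 1 and 5, Theorem 1(b) and Corollary 1 hold with this $\kappa$. In addition:*

*(a) Let $m=1$. For every sequence of $\alpha$-certified rules and every type, there is a market sequence of that type along which $P(\mathrm{SR}(w)>0)\le\alpha+o(1)$. This holds even if $\Sigma$ is known.*

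*(b) Let $m=2$ and $\alpha<1/3$, and let $\Sigma$ be known. Fix any nonempty open set of types. No sequence of $\alpha$-certified rules has $\mathrm{SR}(w)\ge\theta_F-o_P(1)$ along all market sequences with type in this set.*

*(c) Let $m\ge3$. Then $w'_\alpha$ is $\alpha$-certified, and $\mathrm{SR}(w'_\alpha)\to\theta_F$ in probability if $\rho<1$ and $G=\hat\Sigma^{-1}$. The certificate remains valid for any independent errors whose linear functionals are symmetric and unimodal about zero.*

The certificate in (c) needs no moments, so it covers multivariate Student errors. Table 1 collects the conclusions.

**Table 1.** Can a certified rule attain $\theta_F$? (Known $\Sigma$, $\alpha<1/3$.)

| Ratings | Common error covariance | Different error covariances |
|---|---|---|
| $m=1$ | No | Not applicable |
| $m=2$ | Yes | No |
| $m\ge3$ | Yes | Yes |

## 4 Numerical Illustration

Table 2 evaluates the limits for known $\Sigma$, with $\Theta_{11}=\Theta_{22}=1$, $\Theta_{12}=-0.6$ and $c=0.5$. The entries come from the formulas and are not simulated. The plug-in SR is $\theta_\kappa^2/\sqrt{\theta_\kappa^2+c}$, where $\theta_\kappa^2=\Theta_{11}-\Theta_{12}^2/(\Theta_{22}+\kappa)$, as in WLY.

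**Table 2.** Apparent and true effects of rating noise.

| $\kappa$ | 0 | 0.25 | 1 | 4 |
|---|---|---|---|---|
| Plug-in SR | 0.599 | 0.647 | 0.714 | 0.777 |
| ESG shortfall left uncorrected | 0% | 20% | 50% | 80% |
| Best compliant SR, $\theta_F$ | 0.599 | 0.577 | 0.523 | 0.398 |

The shortfall is small in the simulation of WLY with 360 independent ratings, where the average score is about $0.798$ against a target of $0.8$. Inserting their values $\theta_{\max}=1.083$ and $c=0.5$ into (3.1), with $\kappa=\rho=0$, gives $0.907$. They report $0.906$ and $0.907$ for $Q=\Sigma$. For a given $\Omega$, however, $\kappa$ scales as $1/m$, so the effect is much larger when independent ratings are few.

## 5 Conclusion

With Gaussian data, diversifiable rating noise and a binding mandate, formula (3.1) is the exact worst-case limit of ESG-constrained investing in a large market. For $\rho<1$, a closed-form portfolio reaches it with a finite-sample compliance guarantee, using two identically distributed ratings or three different ones. Our results do not cover short-sale constraints, dependence between ratings and returns, or the frontier under non-diversifiable noise. A bias shared by all raters is part of $s$ and cannot be detected from the ratings.

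## Appendix A. Preliminaries and proof of Theorem 1(a), (c)

Let $W\sim\mathcal W_q(n,I)$ with $q/n\to\rho<1$. We use three standard facts.

- **(W1)** $W=BB^\top$, where $B$ is lower triangular with independent entries, $B_{ij}\sim\mathcal N(0,1)$ for $j<i$, and $B_{ii}^2\sim\chi^2_{n-i+1}$. For fixed $a\ne0$, $a^\top a/a^\top W^{-1}a\sim\chi^2_{n-q+1}$.
- **(W2)** $\operatorname{tr}W^{-1}\to\rho/(1-\rho)$ in $L^1$, $E\|W\|=O(n)$, and $E\|W^{-1}\|^2=O(n^{-2})$.
- **(W3)** If $a,b$ are independent of $W$ and have norms $O_P(1)$, then $n\,a^\top W^{-1}b=a^\top b/(1-\rho)+o_P(1)$ and $n^2a^\top W^{-2}b=a^\top b/(1-\rho)^3+o_P(1)$.

See Muirhead (1982, Chapter 3), and Halko, Martinsson and Tropp (2011, Section 10) for the norm bounds. Fact (W3) follows from orthogonal invariance and the Marchenko–Pastur law.

**From priors to markets.** For the converses we construct priors that concentrate on the given type and under which $\lambda^\top X\le b+o_P(1)$, with $b$ the claimed bound. This suffices. Choose $\delta_T\to0$ so that the event
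$$\{\|\Theta_T-\Theta\|>\delta_T\}\cup\{\lambda^\top X>b+\delta_T\}$$
has prior-averaged probability at most $\delta_T<1$. Some market then gives this event probability at most $\delta_T$, and that market must satisfy $\|\Theta_T-\Theta\|\le\delta_T$.

**A decomposition of $\Theta$.** All entries of $\Theta^{-1}$ are positive, because $\Theta_{12}<0$. Hence $v$ and $z=\Theta^{-1}Nv$ have positive entries. Also $\lambda=v+z$ and $v^\top(\Theta+N)v=1$.

Put $\beta_j=v_j/z_j$. The symmetric matrix $\Theta-\operatorname{diag}(\beta_1c,\beta_2\kappa)$ annihilates $z$ and has a negative off-diagonal entry. Therefore
$$\Theta=hh^\top+\operatorname{diag}(\beta_1c,\beta_2\kappa),\qquad h=\sqrt{\frac{-\Theta_{12}}{z_1z_2}}\;(z_2,-z_1)^\top.\tag{A.1}$$
We also have
$$z^\top h=0,\qquad \lambda_j\beta_j/(1+\beta_j)=v_j.\tag{A.2}$$

**Proof of (a).** Let $\nu,\tau,\hat\nu,\hat\tau$ be $\Sigma^{-1/2}$ times $\mu,s,\hat\mu,\bar a$. Since $\|\Omega_0\|\to0$ and $\operatorname{tr}\Omega_0^2\to0$, in probability
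$$[\hat\nu,\hat\tau]^\top[\hat\nu,\hat\tau]\to\Theta+N,\qquad [\nu,\tau]^\top[\hat\nu,\hat\tau]\to\Theta.\tag{A.3}$$
By (W3), $(w^\top\mu,w^\top s)^\top\to x/(1-\rho)$ and $w^\top\Sigma w\to(1-\rho)^{-3}$. ∎

**Proof of (c).** Fix a unit vector $u$ and draw independently
$$\nu\sim\mathcal N(h_1u,\beta_1I/T),\qquad \tau\sim\mathcal N(h_2u,\beta_2\Omega_0).$$
By (A.1), $\Theta_T\to\Theta$ in probability. The posterior of $\phi=\lambda_1\nu+\lambda_2\tau$ is Gaussian. By (A.2), its mean is
$$v_1\hat\nu+v_2\hat\tau+(z^\top h)u=v_1\hat\nu+v_2\hat\tau.$$
Its covariance has norm at most $\lambda_1^2/T+\lambda_2^2\|\Omega_0\|\to0$.

For $w\neq0$, the unit vector $f=\Sigma^{1/2}w/\|\Sigma^{1/2}w\|$ is a function of the data and the randomization. Thus
$$\lambda^\top X=f^\top\phi\le\|v_1\hat\nu+v_2\hat\tau\|+o_P(1)=1+o_P(1).\qquad∎$$

## Appendix B. Proof of Theorem 1(b)

The case $\rho=0$ follows from (c), since revealing $\Sigma$ only enlarges the class of rules.

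If $\rho\ge1$, supply additional independent Wishart observations until $p/n\to\rho'<1$. By sufficiency, the original rule is a randomized rule in the larger experiment. Letting $\rho'\uparrow1$ along a diagonal sequence gives the claim.

It remains to treat $0<\rho<1$.

### Step 1: The prior

Split the coordinates into blocks of sizes $q=p-K$ and $K=\lfloor\sqrt p\rfloor$. For a lower triangular $A$ with positive diagonal, put
$$\Sigma=AA^\top,\quad \mu=A\nu,\quad s=A\tau,\quad \Omega=m\kappa\,A\operatorname{diag}(0,I_K/K)A^\top.$$
Then $\operatorname{tr}\Omega_0=\kappa$ and $\|\Omega_0\|=\kappa/K\to0$.

Fix a unit vector $u\in\mathbb R^K$ and let
$$\nu=(\nu^{(1)},h_1u),\qquad \tau=(0,\tau^{(2)}),\qquad \tau^{(2)}\sim\mathcal N(h_2u,\beta_2\kappa I_K/K).$$
The coordinates $\nu_1,\dots,\nu_q$ of $\nu^{(1)}$ are $\mathcal N(0,\pi_i)$, independent of each other and of $\tau^{(2)}$, where
$$\pi_i=\frac{F'(i/n)}n,\qquad F(t)=\frac c\rho\,\frac{rt}{1-r-t},\qquad r=\frac{(1-\rho)\beta_1}{1+\beta_1}.$$
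Since $r<1-\rho$, $F$ is smooth and increasing on a neighborhood of $[0,\rho]$. With $Y(t)=F(t)+ct/\rho$, direct substitution gives
$$F(\rho)=\beta_1c,\qquad F(t)=\frac{rY(t)}{1-t}.\tag{B.1}$$
By (A.1), $\Theta_T\to\Theta$ in probability, whatever $A$ is.

### Step 2: Removing $A$

Write $n\hat\Sigma=LL^\top$ with $L=AB$ and $B$ as in (W1). Put $\hat\nu=A^{-1}\hat\mu$ and $\tilde a_j=A^{-1}a_j$. The data are equivalent to $L$, $B^{-1}\hat\nu$ and the vectors $B^{-1}\tilde a_j$. Also
$$\lambda^\top X=Z:=\frac{f^\top\phi}{\|f\|},\qquad f=A^\top w=B^{-\top}g,\qquad g=L^\top w,\qquad \phi=\lambda_1\nu+\lambda_2\tau.$$

The triangular group is solvable, hence amenable. By Reiter's condition (Greenleaf, 1969), it carries probability measures $\Pi_l$ whose total variation distance from their right translate by $B$ tends to zero, for each $B$.

For fixed $T$, draw $A$ from $\Pi_l$, independently of everything else. By dominated convergence, for large $l$ the joint law of $L$ and $(B,\nu,\tau,\hat\nu,(\tilde a_j))$ is within $1/T$ in total variation of a product law. We may therefore assume that $L$ is independent of these variables.

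### Step 3: The first block

Write
$$B=\begin{pmatrix}B_1&0\\H&B_2\end{pmatrix},\qquad C=B_1^{-1},\qquad y=C\hat\nu^{(1)}.$$

**Lemma B.1.** *There is a $y$-measurable $J\le(1-\rho)c\beta_1^2/(1+\beta_1)+o_P(1)$ such that, for every fixed $g_1\in\mathbb R^q$,*
$$\big(E[g_1^\top C\nu^{(1)}\mid y]\big)^2\le J\,E[\|C^\top g_1\|^2\mid y].$$

*Proof.* Let $(b_i^\top,B_{ii})$ be the nonzero part of row $i$ of $B_1$, and let $C_i$ be the leading $(i-1)\times(i-1)$ block of $C$. Put $\sigma_i^2=\pi_i+1/T$ and
$$U_i=B_{ii}y_i=\hat\nu_i-b_i^\top y_{<i},\qquad D_i=\sigma_i^2+\|y_{<i}\|^2,\qquad \varepsilon_i=\frac{U_i}{\sqrt{D_i}},\qquad t_i=\frac{y_i}{D_i}.$$
Given all variables with index below $i$, Gaussian regression shows that $\varepsilon_i\sim\mathcal N(0,1)$, that $E[\nu_i\mid U_i,B_{ii}]=\pi_iU_i/D_i$, and that
$$\eta_i:=b_i+t_iB_{ii}\,y_{<i}\sim\mathcal N\big(0,\,I-y_{<i}y_{<i}^\top/D_i\big)$$
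is independent of $(U_i,B_{ii})$.

The conditional law of $(b_i,B_{ii},\nu_i,y_i)$ depends on the past only through $y_{<i}$. Hence the joint density factorizes, and the triples $(b_i,B_{ii},\nu_i)$ are independent given $y$.

Let $c_i$ be row $i$ of $C$, written as a column. Block inversion gives
$$c_i=\psi_i+t_i\sum_{j<i}y_jc_j,\qquad \psi_i=B_{ii}^{-1}\big(-C_i^\top\eta_i,\;1,\;0,\dots,0\big).$$
So $C^\top g_1$ is a linear combination of the $\psi_i$ with $y$-measurable coefficients.

Given $y$ and the earlier triples, the first $i-1$ coordinates of $\psi_i$ have mean zero. Therefore
$$E[\psi_j^\top\psi_i\mid y]=0\quad(j<i),\qquad E[\psi_i^\top\nu^{(1)}\mid y]=E[\nu_i/B_{ii}\mid y]=\pi_it_i.$$
Cauchy–Schwarz gives the asserted inequality with $J=\sum_i\pi_i^2t_i^2/E[\|\psi_i\|^2\mid y]$.

By Jensen's inequality, $J\le E[\tilde J\mid y]$, where
$$\tilde J=\sum_i\frac{\pi_i^2t_i^2}{\|\psi_i\|^2}=\frac1n\sum_iV_i\varepsilon_i^2,\qquad V_i=\frac{(n\pi_i)^2}{nD_i\,(1+\|C_i^\top\eta_i\|^2)}.$$
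The $V_i\le n\pi_i$ are uniformly bounded. The $\varepsilon_i$ are i.i.d., and $\varepsilon_i$ is independent of $V_i$.

Let $i/n\to t\in(0,\rho)$. By (W1), $\|y_{<i}\|^2$ has the law of $\|\hat\nu_{<i}\|^2/\chi^2_{n-i+2}$, so in probability
$$nD_i\to Y'(t)+\frac{Y(t)}{1-t}.$$
By (W2), $\|C_i\|\to0$ and $\|C_i^\top\eta_i\|^2\to t/(1-t)$ in probability. Using (B.1),
$$V_i\to\frac{F'(t)^2}{\big(Y(t)/(1-t)\big)'}=rF'(t).$$
Dominated convergence and the law of large numbers give $\tilde J\to rF(\rho)$ in $L^1$. The same limit holds for $E[\tilde J\mid y]$, and $rF(\rho)=(1-\rho)c\beta_1^2/(1+\beta_1)$. ∎

### Step 4: Both blocks

Let $\mathcal D$ be generated by $y$, $Hy$, $B_2$, $\hat\nu^{(2)}$, the $\tilde a_j$, $L$ and the rule's randomization. The $\tilde a_j$ vanish on the first block, and
$$B^{-1}\hat\nu=\big(y,\;B_2^{-1}(\hat\nu^{(2)}-Hy)\big).$$
Hence $g$ is $\mathcal D$-measurable. We may suppose $g\ne0$, since otherwise $X=0$.

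Let $P_y$ be the projection on $y$. Given $\mathcal D$, the pair $(B_1,\nu^{(1)})$ has its law given $y$. It is conditionally independent of the Gaussian variables $H(I-P_y)$ and $\tau^{(2)}$, which are also conditionally independent of each other.

Solve $B^\top f=g$. The block $f_2=B_2^{-\top}g_2$ is $\mathcal D$-measurable, and in conditional law
$$f_1=C^\top\big\{\tilde g-\|f_2\|(I-P_y)\varepsilon_0\big\}.$$
Here $\tilde g=g_1-P_yH^\top f_2$ is $\mathcal D$-measurable, and $\varepsilon_0$ is an independent standard Gaussian vector.

Rescale $g$ by a $\mathcal D$-measurable factor so that $E[\|f\|^2\mid\mathcal D]=1$. This leaves $Z$ unchanged, and
$$1=E[\|C^\top\tilde g\|^2\mid\mathcal D]+(1+\Lambda)\|f_2\|^2,\qquad \Lambda=E[\|C^\top(I-P_y)\|_F^2\mid y].\tag{B.2}$$
By (W2), $\Lambda\to\rho/(1-\rho)$ in probability.

Let $\hat\tau^{(2)}$ be the second block of the average of the $\tilde a_j$. By (A.2), the conditional mean of the second block of $\phi$ is
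$$\bar\phi=(v^\top h)u+v_2(\hat\tau^{(2)}-h_2u).$$
Since $K\to\infty$, $\|\bar\phi\|^2\to(v^\top h)^2+\kappa v_2^2(1+\beta_2)$ in probability.

Lemma B.1, (B.2) and Cauchy–Schwarz give
$$E[f^\top\phi\mid\mathcal D]=\lambda_1E[\tilde g^\top C\nu^{(1)}\mid\mathcal D]+f_2^\top\bar\phi\le\Big(\lambda_1^2J+\frac{\|\bar\phi\|^2}{1+\Lambda}\Big)^{1/2}.$$
By (A.1) and (A.2), the square of the right side is at most
$$(1-\rho)\big\{cv_1^2(1+\beta_1)+(v^\top h)^2+\kappa v_2^2(1+\beta_2)\big\}+o_P(1).$$
The expression in braces equals $v^\top(\Theta+N)v=1$. Thus
$$E[f^\top\phi\mid\mathcal D]\le\sqrt{1-\rho}+o_P(1).\tag{B.3}$$

### Step 5: Concentration

Given $y$, the density of $B_1$ on the convex set $\{B_{ii}>0\text{ for all }i\}$ is proportional to
$$\prod_iB_{ii}^{\,n-i+1}\,\exp\Big\{-\frac12\|B_1\|_F^2-\sum_i\frac{(B_1y)_i^2}{2\sigma_i^2}\Big\}.$$
Given $B_1$ and $\mathcal D$, $\nu^{(1)}$ equals $\operatorname{diag}(\pi_i/\sigma_i^2)B_1y$ plus Gaussian noise with covariance at most $I/T$. The conditional covariance of $\tau^{(2)}$ is at most $\kappa I/K$.

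So $f$ and $\phi$ are smooth functions of a vector $\Xi$ made of $B_1$, $\varepsilon_0$ and further standard Gaussians. The conditional density of $\Xi$ is $e^{-V}$ with $\nabla^2V\succeq I$. For such densities, the inequality of Brascamp and Lieb (1976) states that the variance of a smooth function is at most the mean of its squared gradient.

Differentiation gives
$$df_1=-C^\top(dB_1)^\top f_1-\|f_2\|\,C^\top(I-P_y)\,d\varepsilon_0,$$
and hence
$$\|df\|\le\|C\|\,\|f\|\,\|d\Xi\|,\qquad \|d\phi\|\le\big(\lambda_1\|y\|+o(1)\big)\|d\Xi\|.$$

We first bound the fluctuation of $\|f\|$. By (B.2), $\|f_2\|\le1$. Since $\|\tilde g\|\le\|B_1\|\,\|C^\top\tilde g\|$, (B.2) also gives $\|\tilde g\|^2\le E[\|B_1\|^2\mid y]$. With (W2),
$$\begin{aligned}\operatorname{Var}(\|f\|\mid\mathcal D)&\le E[\|C\|^2\|f\|^2\mid\mathcal D]\\&\le E[\|C\|^4\mid y]\,\big(E[\|B_1\|^2\mid y]+q\big)+E[\|C\|^2\mid y]=O_P(1/n).\end{aligned}$$
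It follows that $E[(\|f\|-1)^2\mid\mathcal D]=o_P(1)$. As $|Z-f^\top\phi|\le\|\phi\|\,\big|\|f\|-1\big|$ and $E\|\phi\|^2=O(1)$, (B.3) yields
$$E[Z\mid\mathcal D]\le\sqrt{1-\rho}+o_P(1).$$

Finally,
$$\|\nabla Z\|\le\|C\|\,\|\phi\|+\lambda_1\|C\|\,\|\hat\nu^{(1)}\|+o(1),$$
and the right side tends to zero in $L^2$. So $Z-E[Z\mid\mathcal D]\to0$ in $L^2$, and $Z\le\sqrt{1-\rho}+o_P(1)$. ∎

## Appendix C. Proofs of Proposition 1 and Theorem 2

Put $e=\bar a-s$. For $m\ge2$, the vectors $e$ and $d$ are independent $\mathcal N(0,\Omega/m)$.

**Proof of Proposition 1.** Condition on $(\hat\mu,G)$. The variables $\hat\mu^\top Ge$, $s^\top Ge$ and $e^\top Ge-\kappa_G$ are centered, with variances $O_P(\|\Omega_0\|)$. Hence
$$\hat\zeta=-\frac{s^\top G\hat\mu}{s^\top Gs+\kappa_G}+o_P(1),\qquad \bar a^\top Gs=s^\top Gs+o_P(1),$$
which gives the formula.

For $G=\hat\Sigma^{-1}$, (W3) and (A.3) show that $(1-\rho)$ times $s^\top Gs$, $s^\top G\hat\mu$ and $\bar a^\top G\bar a$ tend to $\Theta_{22}$, $\Theta_{12}$ and $\Theta_{22}+\kappa$. Also $w^{\circ\top}\Sigma w^\circ\to(\theta_{\max}^2+c)/(1-\rho)^3$. With (W2), this verifies Assumption 4 and the remaining claims. ∎

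The certificate uses a weak-type inequality in the tradition of Kolmogorov (1925) and Loomis (1946). We include its proof.

**Lemma C.1.** *Let $D$ be a real trigonometric polynomial of degree at most two, and let $t$ be uniform on $[0,2\pi)$. Then $P(|D'(t)|>k|D(t)|)\le8/(\pi k)$.*

*Proof.* The claim is trivial if $D$ is constant, so let its degree be $\ell\in\{1,2\}$. Factor $e^{i\ell t}D(t)$ as a polynomial in $e^{it}$, and reflect the roots inside the unit circle. This gives
$$|D(t)|=\text{const}\cdot\prod_{j=1}^{2\ell}|1-u_je^{it}|,\qquad |u_j|\le1.$$
Outside a finite set, therefore,
$$\frac{D'(t)}{D(t)}=\operatorname{Im}\Psi(e^{it}),\qquad \Psi(z)=\frac12\sum_{j=1}^{2\ell}\frac{1+u_jz}{1-u_jz}.$$
The function $\Psi$ maps the open disc into the right half-plane, and $\Psi(0)=\ell$.

On that half-plane, let $\Phi(z)$ be one minus $1/\pi$ times the angle that the segment $[-ik,ik]$ subtends at $z$. This function is nonnegative and harmonic. It is at least $1/2$ when $|z|\ge k$, and $\Phi(\ell)=(2/\pi)\arctan(\ell/k)$.

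Apply the mean value property to $\Phi\circ\Psi$ on circles with radius increasing to one. Fatou's lemma gives
$$P(|\Psi(e^{it})|>k)\le2\Phi(\ell)\le8/(\pi k).\qquad∎$$

**Proof of Theorem 2(a).** Condition on $(\hat\mu,G)$. The variables $\hat\mu^\top Ge$ and $\hat\mu^\top Gd$ are i.i.d. centered Gaussians. Unless both vanish, their ratio is Cauchy, so
$$P(L_0>\hat\mu^\top Gs)\le1/(\pi k).$$

For $L_1$, rotate the error into the contrast:
$$e_t=e\cos t+d\sin t,\qquad d_t=d\cos t-e\sin t,\qquad D(t)=(s+e_t)^\top Gd_t.$$
For each $t$, the pair $(e_t,d_t)$ has the law of $(e,d)$. The function $D$ is a trigonometric polynomial of degree at most two, and
$$D'(t)=d_t^\top Gd_t-(s+e_t)^\top Ge_t.$$
Consequently
$$L_1-\bar a^\top Gs=-D'(0)-k|D(0)|.$$
The law of $(D(t),D'(t))$ does not depend on $t$. Averaging over $t$ and applying Lemma C.1 gives $P(L_1>\bar a^\top Gs)\le8/(\pi k)$.

The two failure probabilities sum to at most $9/(\pi k)<\alpha$, and Remark 1 applies. ∎

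**Proof of Theorem 2(b), (c).** As in the proof of Proposition 1, $\hat\mu^\top Gd$, $\bar a^\top Gd$ and $d^\top Gd-\kappa_G$ are $o_P(1)$. Thus
$$L_0=s^\top G\hat\mu+o_P(1),\qquad L_1=s^\top Gs+o_P(1).$$
With probability tending to one the middle case of (2.3) applies, and
$$\|\Sigma^{1/2}(w_\alpha-w^\circ-\zeta^\circ Ge)\|=o_P(1).$$
The same variance bound shows that $\mu^\top Ge$, $w^{\circ\top}\Sigma Ge$ and $e^\top G\Sigma Ge-\operatorname{tr}(G\Sigma G\Omega)/m$ are $o_P(1)$. This proves (b).

For $G=\hat\Sigma^{-1}$ we have $-L_0/L_1\to\xi$. Part (c) then follows from Theorem 1(a) with $v\propto(1,\xi)^\top$. ∎

## Appendix D. Proof of Theorem 3

**The converse.** In Appendix B, take
$$\Omega_j=\kappa_jA\operatorname{diag}(0,I_K/K)A^\top,$$
and replace the average rating by $\sum_j(\kappa/\kappa_j)a_j$. The ratings are still supported on the second block, and the posterior of $\tau^{(2)}$ has the same form. The proof is otherwise unchanged. For $\rho=0$, use Appendix A with $\Omega_j=\kappa_j\Sigma/p$.

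For (a) and (b), take $\Sigma=I$, which is no loss after whitening. Put
$$b=\Theta_{12}/\Theta_{11}<0,\qquad \Delta=\Theta_{22}-b^2\Theta_{11}>0.$$

**Proof of (a).** Fix $\mu$ with $\|\mu\|^2=\Theta_{11}$. Let $s=b\mu+u$ with $u\sim\mathcal N(0,\Delta I/p)$, and let $\Omega_1=\kappa I/p$. This prior concentrates on the given type.

Averaged over $u$, the data have exactly their law in the market with $s=b\mu$ and $\Omega_1=(\kappa+\Delta)I/p$. In that market, $w^\top\mu>0$ violates the mandate. So the prior average of $P(\mathrm{SR}>0)$ is at most $\alpha$. Some market in a shrinking neighborhood of the type therefore has $P(\mathrm{SR}>0)\le\alpha+o(1)$. ∎

**Proof of (b).** Suppose such rules exist, and let $(\Theta,\kappa_1,\kappa_2)$ lie in the open set. Draw $\mu\sim\mathcal N(0,\Theta_{11}I/p)$ and compare two models.

*Model I.* Draw $u\sim\mathcal N(0,\Delta I/p)$ and a scalar $g\sim\mathcal N(0,t^2)$. Put
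$$s=b\mu+u,\qquad a_1=s+e_1,\qquad a_2=s+gu+e_2,$$
with $e_j\sim\mathcal N(0,\kappa_jI/p)$, all draws being independent. Given $(\mu,u)$, this is a market with $\Omega_2=t^2uu^\top+\kappa_2I/p$, so the certificate applies.

*Model II$(g)$.* For a fixed small $g$, let $s-b\mu\sim\mathcal N(0,(1+g)\Delta I/p)$. Let the errors have covariances $\kappa_j(g)I/p$, where
$$\kappa_1(g)=\kappa_1-g\Delta,\qquad \kappa_2(g)=\kappa_2+g(1+g)\Delta.$$
For some $g_0>0$ and all $|g|<g_0$, this prior concentrates on a type in the open set.

Given $g$, the data have the same law in the two models. Indeed, in both, given $\mu$, the coordinate pairs of $\sqrt p\,(a_1-b\mu,\,a_2-b\mu)$ are i.i.d. centered Gaussian with covariance
$$\begin{pmatrix}\Delta+\kappa_1&(1+g)\Delta\\(1+g)\Delta&(1+g)^2\Delta+\kappa_2\end{pmatrix}.$$

Fix $g\in(0,g_0)$. Let $v,\lambda,\theta_F$ belong to the zero-tilt endpoint for the type of Model II$(g)$, so that $\lambda_1\theta_F=1$. Let $\omega_j\propto1/\kappa_j(g)$ sum to one, and put
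$$w^*=v_1\hat\mu+v_2(\omega_1a_1+\omega_2a_2).$$

In Model II$(g)$, Gaussian conditioning shows that the posterior mean of $\lambda_1\mu+\lambda_2s$ is within $o_P(1)$ of $w^*$. The posterior covariance has norm $O(1/p)$, and $\|w^*\|\to1$. Hence
$$\lambda^\top X(w)=w^{*\top}w/\|w\|+o_P(1).$$
By hypothesis $\mathrm{SR}(w)\ge\theta_F-o_P(1)$ along every sequence of this type, and therefore under the prior. Also $w^\top s\ge0$ with probability at least $1-\alpha$. So for every $\delta>0$,
$$\liminf P\big(\big\|\,w/\|w\|-w^*\big\|\le\delta\big)\ge1-\alpha.\tag{D.1}$$
The event in (D.1) depends only on the data and the randomization. Thus (D.1) also holds in Model I given $g$.

The zero-tilt condition in Model II$(g)$ reads
$$v_1\Theta_{12}+v_2\{b^2\Theta_{11}+(1+g)\Delta\}=0.$$
In Model I given $g$, however,
$$w^{*\top}s\to v_1\Theta_{12}+v_2\{b^2\Theta_{11}+(1+\omega_2g)\Delta\}=-v_2\omega_1g\Delta<0.$$
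Taking $\delta$ small in (D.1), the conditional probability of a violation has lower limit at least $1-\alpha$.

Fatou's lemma and the certificate give $\alpha\ge(1-\alpha)P(0<g<g_0)$. Letting $t\downarrow0$ yields $\alpha\ge1/3$, a contradiction. ∎

**Proof of (c).** We use the single-observation interval of Abbott and Rosenblatt (1963) and Edelman (1990). If $U$ is symmetric and unimodal about zero, $k>1$, and $x$ is fixed, then
$$P(U>k|U-x|)\le1/(k+1).\tag{D.2}$$
To see this, note that the event is empty for $x\le0$. Otherwise it says that $U\in(xk/(k+1),\,xk/(k-1))$. Every centered uniform law gives this interval probability at most $1/(k+1)$, and $U$ is a mixture of such laws.

Condition on $G$, $a_j$ and $a_{j+2}$, and apply (D.2) with $U=a_j^\top Ge_{j+1}$ and $x=a_j^\top Ge_{j+2}$. The $j$th expression in braces in $L_1$ then exceeds $a_j^\top Gs$ with probability at most $1/(k+1)$. Likewise $P(L_0>\hat\mu^\top Gs)\le1/(k+1)$.

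All $m+1$ bounds hold together with probability at least $1-\alpha$. The weights are nonnegative, so Remark 1 gives the certificate.

Finally, let $G=\hat\Sigma^{-1}$ and $\rho<1$. By (W3), in probability,
$$(1-\rho)\,a_j^\top Ga_l\to\Theta_{22}+\kappa_j\mathbf 1\{j=l\},\qquad (1-\rho)\,\hat\mu^\top Ga_j\to\Theta_{12}.$$
Hence $\omega_j\to\kappa/\kappa_j$ and $-L_0/L_1\to\xi$. The limiting weighted rating has noise trace $\sum_j(\kappa/\kappa_j)^2\kappa_j=\kappa$, so it satisfies (A.3). The proof of Theorem 1(a) gives $\mathrm{SR}(w'_\alpha)\to\theta_F$. ∎

## References

- Abbott, J. H. and Rosenblatt, J. I. (1963). Two stage estimation with one observation on the first stage. *Ann. Inst. Statist. Math.* 14.
- Berg, F., Kölbel, J. F., Pavlova, A. and Rigobon, R. (2022). ESG confusion and stock returns: Tackling the problem of noise. NBER working paper.
- Berg, F., Kölbel, J. F. and Rigobon, R. (2022). Aggregate confusion: The divergence of ESG ratings. *Review of Finance* 26.
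- Brascamp, H. J. and Lieb, E. H. (1976). On extensions of the Brunn–Minkowski and Prékopa–Leindler theorems. *J. Funct. Anal.* 22.
- Da, R., Nagel, S. and Xiu, D. (2023). The statistical limit of arbitrage. Working paper.
- Dicker, L. H. (2013). Optimal equivariant prediction for high-dimensional linear models with arbitrary predictor covariance. *Electron. J. Statist.* 7.
- Edelman, D. (1990). A confidence interval for the center of an unknown unimodal distribution based on a sample of size 1. *Amer. Statist.* 44.
- El Karoui, N. (2010). High-dimensionality effects in the Markowitz problem and other quadratic programs with linear constraints: Risk underestimation. *Ann. Statist.* 38.
- Féron, O. and Haalebos, R. (2026). Portfolio decarbonization under incomplete carbon and transition information. arXiv:2610.18332.
- Giri, N., Kiefer, J. and Stein, C. (1963). Minimax character of Hotelling's $T^2$ test in the simplest case. *Ann. Math. Statist.* 34.
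- Greenleaf, F. P. (1969). *Invariant Means on Topological Groups and Their Applications.* Van Nostrand.
- Gupta, V., Huang, M. and Rusmevichientong, P. (2021). Debiasing in-sample policy performance for small-data, large-scale optimization. arXiv:2107.12438.
- Halko, N., Martinsson, P. G. and Tropp, J. A. (2011). Finding structure with randomness. *SIAM Review* 53.
- Huang, N., Parolya, N. and van Essen, T. (2024). Linear quasi-shrinkage estimator for high-dimensional optimization with linear constraints. arXiv:2402.18666.
- Kan, R., Wang, X. and Zheng, X. (2024). In-sample and out-of-sample Sharpe ratios of multi-factor asset pricing models. *J. Financial Economics* 155.
- Kolmogorov, A. N. (1925). Sur les fonctions harmoniques conjuguées et les séries de Fourier. *Fund. Math.* 7.
- Lo, A. W. and Zhang, R. (2025). Performance attribution for portfolio constraints. *Management Science.*
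- Loomis, L. H. (1946). A note on the Hilbert transform. *Bull. Amer. Math. Soc.* 52.
- Meng, X., Cao, Y. and Wang, W. (2025). Estimation of out-of-sample Sharpe ratio for high dimensional portfolio optimization. *J. Amer. Statist. Assoc.*
- Muirhead, R. J. (1982). *Aspects of Multivariate Statistical Theory.* Wiley.
- Pav, S. E. (2014). Bounds on portfolio quality. arXiv:1409.5936.
- Pedersen, L. H., Fitzgibbons, S. and Pomorski, L. (2021). Responsible investing: The ESG-efficient frontier. *J. Financial Economics* 142.
- Qureshi, K. and Gao, H. O. (2026). Emissions-robust portfolios. arXiv:2601.06507.
- Wu, R., Lu, Y. and Yang, Y. (2026). Sustainable investment: ESG impacts on large portfolio. arXiv:2602.14439.
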